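\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ftr}{tr}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\ket}[1]{| #1 \rangle}

\title{Quantum expanders of polynomial Kraus rank that beat the Ramanujan bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quantum channel on $\M_n(\C)$ with $d\geq(\log n)^{4+\epsilon}$ Kraus operators sampled from a unitary $2$-design typically has second singular value $(2+o(1))/\sqrt d$. We ask whether the constant $2$ is still the best possible when $d=n^{\alpha+o(1)}$, with $0<\alpha<2$. We prove that no unital channel has an asymptotic constant below $2\cos(\pi/(m+1))$, where $m=\lceil 2/\alpha\rceil$. For $m=2,3,5$, we attain this bound along suitable sequences of pairs $(n,d)$, by mixtures of unitaries built from generalized polygons. The best constant is therefore $1$ for $1\leq\alpha<2$, $\sqrt2$ for $2/3\leq\alpha<1$, and $\sqrt3$ for $2/5\leq\alpha<1/2$. For $1/2\leq\alpha<2/3$ we place it between the golden ratio and $\sqrt3$. The lower bound extends to tensor product expanders, and shows that the constant $2$ cannot be improved when $d\to\infty$ with $d=n^{o(1)}$.
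\end{abstract}

\maketitle

\section{Background and tools}

\subsection{Unital quantum channels and their singular values} \hfill\vspace{0.1cm}

A unital quantum channel on $\M_n(\C)$ of Kraus rank at most $d$ is a map of the form
\[ \Phi(X)=\sum_{s=1}^d K_sXK_s^*,\qquad\text{where}\qquad \sum_{s=1}^dK_s^*K_s=\sum_{s=1}^dK_sK_s^*=I. \]
We call it a uniform mixture of $d$ unitaries if each $\sqrt d\,K_s$ is unitary. We regard linear maps on $\M_n(\C)$ as operators for the Hilbert--Schmidt norm $\|\cdot\|_2$, and write $\|\cdot\|_\infty$ for operator norms. By the Cauchy--Schwarz inequality, every completely positive map $T$ satisfies
\begin{equation}\label{eq:cp-norm} \|T\|_\infty^2\leq\|T(I)\|_\infty\,\|T^*(I)\|_\infty . \end{equation}
The singular values of a unital channel can thus be listed as $1=s_1(\Phi)\geq s_2(\Phi)\geq\cdots\geq s_{n^2}(\Phi)$. If $\Pi(X)=\Tr(X)I/n$ is the fully depolarizing channel, then $s_2(\Phi)=\|\Phi-\Pi\|_\infty$, which is the norm of $\Phi$ on traceless matrices. A good quantum expander is a channel for which both $d$ and $s_2(\Phi)$ are small.

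\begin{definition}[Optimal expansion constant]\label{def:c}
Let $s_*(n,d)$ be the minimum of $s_2(\Phi)$ over all unital quantum channels $\Phi$ on $\M_n(\C)$ of Kraus rank at most $d$. For $0<\alpha<2$, let $c(\alpha)$ be the infimum of $\liminf\sqrt d\,s_*(n,d)$ over all sequences of pairs $(n,d)$ such that $n\to\infty$ and $\log d/\log n\to\alpha$.
\end{definition}

\subsection{Unitary designs and sampled expanders} \hfill\vspace{0.1cm}

A probability measure $\mu$ on $U(n)$ defines a unital channel $\Pi_\mu^{(k)}(Y)=\E_{U\sim\mu}\,U^{\otimes k}YU^{*\otimes k}$ on $\M_{n^k}(\C)$. For the Haar measure this channel, denoted by $\Pi^{(k)}$, is an orthogonal projection of rank at most $k!$. The measure $\mu$ is a $k$-design if $\Pi^{(k)}_\mu=\Pi^{(k)}$. Following Harrow and Hastings \cite{HH09}, it is a $(d,\lambda)$ $k$-copy tensor product expander if it is supported on at most $d$ points and $\|\Pi^{(k)}_\mu-\Pi^{(k)}\|_\infty\leq\lambda$.

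Lancien \cite[Corollaries 2.5 and 3.5]{Lancien} proved that such expanders can be obtained by sampling. Fix $k$ and $\epsilon>0$, and let $\hat\mu$ be the empirical measure of $d\geq(\log n)^{4+\epsilon}$ independent samples from a $2k$-design. Then, with probability tending to $1$ as $n\to\infty$,
\begin{equation}\label{eq:sampling} \big\|\Pi^{(k)}_{\hat\mu}-\Pi^{(k)}\big\|_\infty\leq\frac{2+o(1)}{\sqrt d}. \end{equation}
In particular, $c(\alpha)\leq2$ for every $\alpha$.

\subsection{The problem and main results} \hfill\vspace{0.1cm}

Our question is whether the sampled channels are the best expanders when $d$ is a power of $n$, and if not, what the best ones are.

The usual benchmark is the Ramanujan value $2\sqrt{d-1}/d$. For fixed $d$ and $n\to\infty$, Hastings \cite{Hastings} showed that self-adjoint uniform mixtures of unitaries cannot do better, and that Haar distributed unitaries reach it. Pisier \cite{Pisier} and Timhadjelt \cite{Timhadjelt} treated the non-self-adjoint Haar model, and Ben-Aroya and Ta-Shma \cite{BT} gave a lower bound with a smaller constant. Efficient constructions of fixed degree that approach or meet the Ramanujan value were recently found by Iyer, Jain, Jordan and Somma \cite{IJJS} and by Jain \cite{Jain}.

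In \cite[Lemma 1.4]{Lancien}, the Ramanujan lower bound is stated for all $d=o(n^2)$ when $k=1$, and \eqref{eq:sampling} is accordingly called optimal in that whole range. However, the proof uses moments whose order tends to infinity while being $o(\log n/\log d)$, which requires $d=n^{o(1)}$. Some such restriction is necessary. Let $p$ be an odd prime, and consider the uniform mixture of the $p$ generalized Pauli operators
\begin{equation}\label{eq:parabola} U_a\ket t=e^{2\pi \mathrm{i}a^2t/p}\,\ket{t+a},\qquad a,t\in\F_p. \end{equation}
This channel is diagonal in the Pauli basis, with eigenvalues $p^{-1}\sum_a e^{2\pi \mathrm{i}(\xi a+\xi'a^2)/p}$ for $\xi,\xi'\in\F_p$. So $d=n=p$ and $s_2=1/\sqrt d$. The example is just the construction of Ambainis and Smith \cite{AS} applied to a parabola, and it does not affect the estimate \eqref{eq:sampling}. It does show that the optimal constant at polynomial Kraus rank remains to be found.

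Our answer involves the numbers
\[ \gamma_m:=2\cos\frac{\pi}{m+1},\qquad\text{so that}\qquad \gamma_2=1,\quad\gamma_3=\sqrt2,\quad\gamma_4=\frac{1+\sqrt5}{2},\quad\gamma_5=\sqrt3. \]

\begin{theorem}\label{th:main}
For every $0<\alpha<2$ we have $c(\alpha)\geq\gamma_{\lceil2/\alpha\rceil}$. Moreover,
\[ c(\alpha)=\begin{cases}1&\text{if }\ 1\leq\alpha<2,\\ \sqrt2&\text{if }\ 2/3\leq\alpha<1,\\ \sqrt3&\text{if }\ 2/5\leq\alpha<1/2,\end{cases}
\qquad\text{and}\qquad \frac{1+\sqrt5}{2}\leq c(\alpha)\leq\sqrt3\quad\text{if }\ 1/2\leq\alpha<2/3. \]
The three exact values are attained by uniform mixtures of unitaries in prime power dimensions. If $\alpha\geq2/5$ is rational, then the upper bound on $c(\alpha)$ is also achieved by unital channels with $n$ running through all large integers, for a suitable sequence $d_n\sim n^\alpha$.
\end{theorem}

The lower bound follows from Theorem \ref{th:lower}, and the upper bounds from Theorem \ref{th:construction} and Corollary \ref{cor:upper}. Sampled channels have constant exactly $2$ (Proposition \ref{prop:sampled}), so they are not optimal at any exponent $\alpha\in[2/5,2)$. In the three ranges where we determine $c(\alpha)$, they need respectively $4$, $2$ and $4/3$ times as many Kraus operators as our channels to reach the same $s_2$. On the other hand, for every fixed $k$ and $d=n^{o(1)}$, the bound \eqref{eq:sampling} is optimal among all $k$-copy tensor product expanders, with arbitrary weights (Corollary \ref{cor:tpe}).

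The closest earlier results concern graphs. Cioab\u{a}, Koolen and Nozaki \cite{CKN}, extending the linear programming method of \cite{Nozaki}, bounded the size of a regular bipartite graph in terms of its second eigenvalue. Their bound is attained by the incidence graphs of generalized polygons. Theorem \ref{th:main} is a quantum counterpart of these facts, and each half of it needs a further ingredient. The bound for graphs rests on counting non-backtracking walks, and a channel with non-unitary Kraus operators has no walks to count. In the other direction, Harrow \cite{Harrow} turns a Cayley graph into a channel by means of an irreducible representation. For the groups that arise here, this only gives dimensions with $n^2\leq d^{m-1}$, whereas the lower bound $\gamma_m$ applies when $n^2\gg d^{m-1}$.

\subsection{Proof strategy and main technical tools} \hfill\vspace{0.1cm}\label{sec:tools}

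For the lower bound, we replace non-backtracking walks by the ranges of the Jones--Wenzl projections \cite{Wenzl}, acting on the indices of the Kraus operators. This gives a family of polynomials that become completely positive maps when evaluated at the self-adjoint dilation of any unital channel. The positivity is of the same kind as that of Jones' annular multiplicities \cite{Jones}.

For the constructions, we use projective representations of the unipotent groups that act on generalized polygons. Harrow's argument applies equally to projective representations (see e.g.~\cite[Lemma A.3]{Jain}). Related ways of quantizing a graph are due to Gross and Eisert \cite{GE} and to Musto, Reutter and Verdon \cite{MRV}. Our task is to find irreducible projective representations of all the required dimensions. We now state the two known results that we need.

Let $p\geq7$ be a prime. A nilpotent Lie algebra $\mathfrak h$ over $\F_p$ of class less than $p$ becomes a group under the Baker--Campbell--Hausdorff product. We denote this group by $\exp\mathfrak h$. A \emph{cocycle} on $\mathfrak h$ is an alternating bilinear form $\omega$ such that
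\begin{equation}\label{eq:cocycle} \omega([u,v],w)+\omega([v,w],u)+\omega([w,u],v)=0\qquad\text{for all }u,v,w\in\mathfrak h. \end{equation}

\begin{theorem}[Orbit method \cite{Kazhdan,BS}]\label{th:orbit}
Let $p\geq7$, let $\mathfrak h$ be a finite-dimensional nilpotent Lie algebra over $\F_p$ of class at most $5$, and let $\omega$ be a cocycle on $\mathfrak h$ of rank $2j$. Then $\exp\mathfrak h$ has an irreducible projective unitary representation $\rho$ of dimension $p^j$ such that
\[ \rho(u)\rho(v)=e^{2\pi \mathrm{i}\,\omega(u,v)/p}\rho(v)\rho(u)\qquad\text{whenever }[u,v]=0. \]
\end{theorem}

In its usual form, the orbit method attaches to a linear form $f$ on a Lie algebra of class less than $p$ an irreducible representation of the corresponding group. Its dimension is $p^j$, where $2j$ is the rank of $f([\cdot,\cdot])$, and a central element $z$ acts as $e^{2\pi \mathrm{i}f(z)/p}$. Theorem \ref{th:orbit} is the case of the central extension $\mathfrak h\oplus\F_pz$ with bracket $[u,v]+\omega(u,v)z$, which has class at most $6$, and of the coordinate $f$ along $z$.

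Next, let $q=p^\ell$. Let $\mathfrak u_5$ be the Lie algebra over $\F_q$ with basis $x,y,z_2,z_3,z_4,z_5$ whose non-zero brackets, up to antisymmetry, are
\begin{equation}\label{eq:brackets} [x,y]=z_2,\quad[x,z_2]=z_3,\quad[x,z_3]=z_4,\quad[y,z_4]=z_5,\quad[z_2,z_3]=-z_5. \end{equation}
For $m=2,3$, let $\mathfrak u_m$ be its quotient by the span of the $z_i$ with $i>m$. For $m=2,3,5$, the group $\mathcal U_m=\exp\mathfrak u_m$ is the maximal unipotent subgroup of the Chevalley group over $\F_q$ of type $A_2,B_2,G_2$ respectively. Its simple root subgroups are $A=\exp(\F_qx)$ and $B=\exp(\F_qy)$ (see \cite{Carter}). Let $\Gamma_m$ be the $q$-regular bipartite graph on $\mathcal U_m/A\sqcup\mathcal U_m/B$ in which two cosets are adjacent when they intersect.

\begin{theorem}[Spectrum of generalized polygons]\label{th:polygon}
For $m\in\{2,3,5\}$, the second singular value of the biadjacency matrix of $\Gamma_m$ is at most $\gamma_m\sqrt q$.
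\end{theorem}

This is standard, and is obtained as follows. Let $P_A,P_B$ be the two maximal parabolic subgroups containing the Borel subgroup $P_0$ opposite to $\mathcal U_m$, labelled so that $\mathcal U_m\cap P_A=A$ and $\mathcal U_m\cap P_B=B$. Their coset graph is the incidence graph of a generalized $(m+1)$-gon of order $(q,q)$, whose second eigenvalue is $\gamma_m\sqrt q$ (see \cite{FH} or \cite[Section 6.5]{BCN}). The Bruhat decomposition gives $\mathcal U_mP_A\cap\mathcal U_mP_B=\mathcal U_mP_0$, so the maps $uA\mapsto uP_A$ and $uB\mapsto uP_B$ embed $\Gamma_m$ as an induced subgraph. The claim follows by Cauchy interlacing.

\section{Lower bounds on expansion from Jones--Wenzl projections}\label{sec:lower}

In this section we bound from below the singular values of an arbitrary unital channel on $\M_N(\C)$. We allow $r$ singular values to be large, so as to cover tensor product expanders, for which $N=n^k$ and $r=k!$.

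\subsection{Main technical results} \hfill\vspace{0.1cm}

Let $\Phi$ be a unital quantum channel on $\M_N(\C)$ with Kraus operators $K_1,\ldots,K_d$, where $d\geq3$. The Hermitian matrices
\[ L_s:=\begin{pmatrix}0&K_s\\K_s^*&0\end{pmatrix}\qquad\text{satisfy}\qquad\sum_{s=1}^dL_s^2=I. \]
Let $\Theta$ be the map $X\mapsto\sum_sL_sXL_s$ on the space $\mathcal A=\M_N(\C)\oplus\M_N(\C)$ of block diagonal matrices. Then $\Theta(X_1\oplus X_2)=\Phi(X_2)\oplus\Phi^*(X_1)$. So $\Theta$ is self-adjoint, with eigenvalues $\pm s_i(\Phi)$ for $1\leq i\leq N^2$. Set
\[ \beta:=\frac1d\left(\frac{d-2}{d-1}\right)^2. \]

\begin{lemma}\label{lem:JW}
There are numbers $\beta_j\in[\beta,1/(d-1)]$, $j\geq1$, depending only on $d$, such that the polynomials defined by
\[ Q_0=1,\qquad Q_1(t)=t,\qquad tQ_j(t)=Q_{j+1}(t)+\beta_jQ_{j-1}(t) \]
satisfy $\Tr\big(Q_i(\Theta)Q_j(\Theta)\big)\geq0$ for all $i,j\geq0$.
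\end{lemma}

\begin{proof}
For $u\in(\R^d)^{\otimes j}$, set $L(u)=\sum u_{s_1\cdots s_j}L_{s_1}\cdots L_{s_j}$. For a subspace $H\subset(\R^d)^{\otimes j}$, define a map on $\mathcal A$ by
\[ \Theta_H(X)=\sum_uL(u)XL(u)^*, \]
where $u$ runs through an orthonormal basis of $H$. This does not depend on the basis. It is additive over orthogonal direct sums, and $\Theta_{H\otimes\R^d}=\Theta_H\Theta$. The trace on $\mathcal A$ of $X\mapsto MXM^*$ is $|\Tr M_1|^2+|\Tr M_2|^2$ if $M=M_1\oplus M_2$, and it is $0$ if $M$ is block off-diagonal. Hence $\Tr(\Theta_H\Theta_{H'})\geq0$ for any two such subspaces $H,H'$. It is thus enough to find subspaces $H_j$ with $\Theta_{H_j}=Q_j(\Theta)$.

Let $\partial_i$ denote the contraction of the tensor factors $i$ and $i+1$. Its adjoint inserts $\sum_s\ket{ss}$ at these positions, so $L(\partial_i^*v)=L(v)$. Set $H_0=\R$, $H_1=\R^d$ and $H_j=\bigcap_{i<j}\ker\partial_i\subset(\R^d)^{\otimes j}$. Define integers by $[0]=0$, $[1]=1$ and $[j+1]=d[j]-[j-1]$. By induction, $(d-1)[j]\leq[j+1]\leq d[j]$ for $j\geq1$. Following the usual description of the Jones--Wenzl projections \cite{Wenzl,FK}, for $j\geq1$ and $v\in H_{j-1}$ we set
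\[ \iota v=\sum_{i=1}^j(-1)^{j-i}[i]\,\partial_i^*v\in(\R^d)^{\otimes(j+1)}. \]
The vector $\partial_l\partial_i^*v$ equals $dv$ if $l=i$, equals $v$ if $|l-i|=1$, and vanishes otherwise. Therefore
\[ \partial_l\iota v=0\ \text{ for }l<j,\qquad\partial_j\iota v=[j+1]v,\qquad\langle\iota v,\iota v'\rangle=[j][j+1]\langle v,v'\rangle. \]
So $\iota H_{j-1}$ lies in $H_j\otimes\R^d$, and it is orthogonal to $H_{j+1}$ by its definition. If $u\in H_j\otimes\R^d$, then $\partial_ju\in H_{j-1}$ and $u-\iota\partial_ju/[j+1]\in H_{j+1}$. We conclude that $H_j\otimes\R^d=H_{j+1}\oplus\iota H_{j-1}$.

We have $L(\iota v)=a_jL(v)$, where $a_j=[j]-[j-1]+[j-2]-\cdots$. The decomposition therefore gives
\[ \Theta_{H_j}\Theta=\Theta_{H_{j+1}}+\beta_j\Theta_{H_{j-1}},\qquad\text{with}\qquad\beta_j=\frac{a_j^2}{[j][j+1]}. \]
Since $\Theta_{H_0}$ is the identity and $\Theta_{H_1}=\Theta$, it follows that $\Theta_{H_j}=Q_j(\Theta)$. Finally, $[j]\geq a_j\geq[j]-[j-1]\geq[j](d-2)/(d-1)$, which gives the bounds on $\beta_j$.
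\end{proof}

The recursion shows that $Q_j$ has the parity of $j$ and that $|Q_j|\leq2^j$ on $[-1,1]$. We can now run the linear programming argument.

\begin{theorem}\label{th:lower}
For every integer $m\geq2$ there is $C_m<\infty$ with the following property. If $\Phi$ is a unital quantum channel on $\M_N(\C)$ of Kraus rank at most $d$, where $d\geq3$, and if $1\leq r<N^2$, then
\[ s_{r+1}(\Phi)\geq\frac1{\sqrt d}\left(\gamma_m\,\frac{d-2}{d-1}-C_m\,\frac{r\,d^{m-1}}{N^2}\right). \]
\end{theorem}

\begin{proof}
Set $\varphi=\pi/(m+1)$, $\theta=\gamma_m\sqrt\beta$ and $f_j=\beta^{-j/2}\sin((j+1)\varphi)$. Thus $f_{-1}=f_m=0$ and $f_0,\ldots,f_{m-1}>0$. Let $F=\sum_{j=0}^{m-1}f_jQ_j$. For $0\leq j\leq m-1$, the coefficient of $Q_j$ in $tF(t)$ is
\[ f_{j-1}+\beta_{j+1}f_{j+1}\geq f_{j-1}+\beta f_{j+1}=\theta f_j, \]
and the coefficient of $Q_m$ is $f_{m-1}$. So both $F$ and $(t-\theta)F$ are non-negative combinations of the $Q_j$. By Lemma \ref{lem:JW},
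\[ \Tr\big((\Theta-\theta)F(\Theta)^2\big)\geq0\qquad\text{and}\qquad\Tr\big(F(\Theta)^2\big)\geq2N^2f_0^2. \]
Write $s_i=s_i(\Phi)$ and $s=s_{r+1}$. We may assume that $s<\theta$, and then
\[ 2N^2f_0^2(\theta-s)\leq\Tr\big((\Theta-s)F(\Theta)^2\big)=\sum_{i=1}^{N^2}\Big((s_i-s)F(s_i)^2-(s_i+s)F(-s_i)^2\Big). \]
The terms with $i>r$ are non-positive. A term with $i\leq r$ is at most
\[ s_i\big(F(s_i)^2-F(-s_i)^2\big)=2s_i\sum_{j+j'\text{ odd}}f_jf_{j'}Q_j(s_i)Q_{j'}(s_i)\leq C_m'\,d^{m-3/2}, \]
because $j+j'\leq2m-3$ in this sum and $\beta^{-1}\leq4d$. Hence $\theta-s\leq C_m\,r\,d^{m-3/2}/N^2$ with $C_m=C_m'/(2\sin^2\varphi)$, which is the claim.
\end{proof}

For $m=\lceil2/\alpha\rceil$ we have $(m-1)\alpha<2$. So the case $r=1$ gives $c(\alpha)\geq\gamma_m$, the first assertion of Theorem \ref{th:main}. The same argument shows that a channel attaining the bound has a prescribed limiting spectrum, with finitely many atoms.

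\begin{proposition}\label{prop:rigid}
Fix $m\geq2$. Consider a sequence of unital quantum channels $\Phi$ on $\M_n(\C)$, of Kraus rank at most $d$, such that $d\to\infty$, $d^{m-1}=o(n^2)$ and $\sqrt d\,s_2(\Phi)\to\gamma_m$. Then the empirical distribution of the numbers $\pm\sqrt d\,s_i(\Phi)$, $2\leq i\leq n^2$, converges weakly to
\[ \frac2{m+1}\sum_{l=1}^m\sin^2(l\varphi)\,\delta_{2\cos(l\varphi)},\qquad\text{where }\varphi=\frac\pi{m+1}. \]
\end{proposition}

\begin{proof}
Let $\nu$ be a limit point. It is symmetric and supported in $[-\gamma_m,\gamma_m]$. Since $d\beta_j\to1$, the polynomial $d^{j/2}Q_j(t/\sqrt d)$ converges to the Chebyshev polynomial $P_j$ defined by $P_j(2\cos\xi)=\sin((j+1)\xi)/\sin\xi$. By Lemma \ref{lem:JW}, $d^{j/2}\Tr Q_j(\Theta)/n^2\geq0$, and the eigenvalues $\pm s_1(\Phi)$ contribute $O(d^{j/2}/n^2)$ to this quantity. Hence $\int P_j\,\mathrm d\nu\geq0$ for $j\leq2m-2$. For odd $j$ the integral vanishes by symmetry.

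Let $F=\sum_{j<m}\sin((j+1)\varphi)P_j$, so that $(t-\gamma_m)F=\sin(m\varphi)P_m$. For $j\leq m$ we have $P_mP_j=P_{m+j}+P_{m+j-2}+\cdots+P_{m-j}$. So $(t-\gamma_m)F^2$ is a non-negative combination of $P_1,\ldots,P_{2m-1}$, and its integral is non-negative. As this polynomial is non-positive on the support of $\nu$, it vanishes there. Thus $\nu$ is supported on the $m$ zeros $2\cos(l\varphi)$ of $P_m$.

At these points $P_{2m-j}=-P_j$, so $\int P_j\,\mathrm d\nu=0$ for $2\leq j\leq m-1$. The same holds for $j=1$ by symmetry. These conditions determine a probability measure on $m$ given points, and the measure in the statement satisfies them.
\end{proof}

\subsection{Implications concerning expanders sampled from designs} \hfill\vspace{0.1cm}

\begin{corollary}\label{cor:tpe}
Fix $k\geq1$ and $m\geq2$, and let $n,d\to\infty$ with $d^{m-1}=o(n^{2k})$. Then every $(d,\lambda)$ $k$-copy tensor product expander on $U(n)$ has $\lambda\geq(\gamma_m-o(1))/\sqrt d$. If moreover $d=n^{o(1)}$, then $\lambda\geq(2-o(1))/\sqrt d$.
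\end{corollary}

So the expanders of \cite{Lancien} are indeed optimal at subpolynomial Kraus rank. At Kraus rank $n^{\alpha}$ with $\alpha<2k$, they are asymptotically within a factor $2/\gamma_{\lceil2k/\alpha\rceil}=1+O(\alpha^2/k^2)$ of the optimum.

\begin{proof}
Since $\Pi^{(k)}$ has rank at most $k!$, we have $\lambda\geq s_{k!+1}(\Pi^{(k)}_\mu)$. Apply Theorem \ref{th:lower} with $N=n^k$ and $r=k!$. If $d=n^{o(1)}$, this applies for every $m$, and $\gamma_m\to2$.
\end{proof}

We also record that sampled channels never go below the constant $2$. This is a routine moment computation.

\begin{proposition}\label{prop:sampled}
Let $\Phi$ be the uniform mixture of $d$ independent samples from a $2$-design on $U(n)$. If $n,d\to\infty$, then for every $\delta>0$ we have $\sqrt d\,s_2(\Phi)\geq2-\delta$ with probability tending to $1$.
\end{proposition}

\begin{proof}
Let $Z_s(X)=U_sXU_s^*-\Pi(X)$ and $Z=d^{-1/2}\sum_sZ_s$, so that $\|Z\|_\infty=\sqrt d\,s_2(\Phi)$. Fix $j$ and set
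\[ Y=\frac{1}{n^2}\Tr\big((ZZ^*)^j\big)=\frac1{d^j}\sum_{s_1,\ldots,s_{2j}}\frac{|\Tr(U_{s_1}U_{s_2}^*\cdots U_{s_{2j-1}}U_{s_{2j}}^*)|^2-1}{n^2}. \]
Expand $\E Y$ and $\E Y^2$. A term in which some index occurs only once vanishes, since $\E Z_s=0$. Among the other terms, those in which some index occurs at least three times contribute $O(1/d)$ in total. In the remaining terms every index occurs exactly twice, so their expectation is the same as for the Haar measure.

For independent Haar unitaries, the normalized trace of a word that is non-trivial in the free group tends to $0$ in probability \cite{Voiculescu}. The trivial words among ours correspond to the non-crossing pairings of $2j$ points, which are counted by the Catalan number $\mathrm{Cat}_j$. Hence $\E Y\to\mathrm{Cat}_j$ and $\E Y^2\to\mathrm{Cat}_j^2$, so $Y\to\mathrm{Cat}_j$ in probability. The claim follows because $\|Z\|_\infty^{2j}\geq Y$ and $\mathrm{Cat}_j^{1/2j}\to2$.
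\end{proof}

\section{Expanders below the Ramanujan bound from generalized polygons}\label{sec:upper}

We now turn to the constructions. Throughout, $p\geq7$ is a prime, $q=p^\ell$, and $\ftr:\F_q\to\F_p$ is the field trace.

\subsection{An explicit family of Clifford channels} \hfill\vspace{0.1cm}

We first treat the case $m=3$ by a direct computation, which needs neither of the tools of Section \ref{sec:tools}. Set $\psi(t)=e^{2\pi \mathrm{i}\ftr(t)/p}$, and define Clifford unitaries on $\C^q$ by
\[ V_a\ket t=\psi(at^2+2a^3t)\,\ket{t+3a^2},\qquad a,t\in\F_q. \]
Let $0\leq2i\leq\ell$, let $W_b$, $b\in\F_p^{2i}$, be the Pauli operators on $(\C^p)^{\otimes i}$, and let $\kappa:\F_q\to\F_p^{2i}$ be an $\F_p$-linear surjection. The dimension $n=qp^i$ takes all the values that are powers of $p$ with $q^2\leq n^2\leq q^3$.

\begin{proposition}\label{prop:clifford}
The uniform mixture $\Phi$ of the $q$ unitaries $V_a\otimes W_{\kappa(a)}$, $a\in\F_q$, satisfies $s_2(\Phi)=\sqrt{2/q}$.
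\end{proposition}

\begin{proof}
We have $W_{\kappa(a)}W_bW_{\kappa(a)}^*=\psi(\chi_ba)W_b$ for some $\chi_b\in\F_q$, which vanishes only for $b=0$. So $\Phi$ is the orthogonal direct sum over $b$ of the maps $X\mapsto q^{-1}\sum_a\psi(\chi_ba)V_aXV_a^*$ on $\M_q(\C)$. Each of these preserves the subspaces $\mathcal D_h=\mathrm{span}\{\ketbra{t+h}{t-h}:t\in\F_q\}$, for $h\in\F_q$.

On $\mathcal D_0$ the map is a convolution, with eigenvalues $q^{-1}\sum_a\psi(\chi_ba+3\xi a^2)$ for $\xi\in\F_q$. They have modulus at most $1/\sqrt q$, except for $b=0$ and $\xi=0$, which corresponds to the identity matrix.

For $h\neq0$, the matrices $E_\tau=q^{-1/2}\sum_t\psi(4h\tau t)\ketbra{t+h}{t-h}$, $\tau\in\F_q$, form an orthonormal basis of $\mathcal D_h$. With $\sigma=\tau+a$, we compute
\[ V_aE_\tau V_a^*=\psi\big(4ha^3-12h\sigma a^2\big)E_\sigma=\psi\big(-8h\sigma^3+12h\sigma^2\tau-4h\tau^3\big)E_\sigma. \]
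Also $\psi(\chi_ba)=\psi(\chi_b\sigma)\psi(-\chi_b\tau)$. Up to diagonal unitaries on both sides, the matrix of our map on $\mathcal D_h$ is therefore $q^{-1}\big(\psi(12h\sigma^2\tau)\big)_{\sigma,\tau}$. Its rows have norm $1/\sqrt q$. The rows $\sigma$ and $-\sigma$ are equal, and all other pairs of rows are orthogonal. So its norm is $\sqrt{2/q}$.
\end{proof}

\subsection{Main technical results} \hfill\vspace{0.1cm}

We write $u_x,u_y,u_2,\ldots,u_m\in\F_q$ for the coordinates of $u\in\mathfrak u_m$, and set
\[ \mathfrak g_m:=\{u\in\mathfrak u_m:u_x=u_y\}. \]
This is an ideal, with basis $z_1=x+y,z_2,\ldots,z_m$. By Theorem \ref{th:orbit}, we need cocycles of prescribed rank on $\mathfrak g_m$ and $\mathfrak u_5$, viewed as Lie algebras over $\F_p$. We will use three observations. First, an alternating form that depends only on the coordinates $u_x,u_y$ is a cocycle, since these coordinates vanish on brackets. Second, composing an $\F_q$-bilinear cocycle with $\ftr$ gives a cocycle over $\F_p$. Third, the brackets \eqref{eq:brackets} respect the grading in which $x,y$ have degree $1$ and $z_i$ has degree $i$. So for an alternating $\F_q$-bilinear form that is homogeneous of degree $g$, it suffices to check \eqref{eq:cocycle} on triples of distinct basis vectors of total degree $g$.

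\begin{lemma}\label{lem:cocycle-g}
Let $m\in\{2,3,5\}$ and $(m-1)\ell\leq2j\leq m\ell$. Then $\mathfrak g_m$ has a cocycle of rank $2j$ over $\F_p$.
\end{lemma}

\begin{proof}
The Lie algebra $\mathfrak g_2$ is abelian of dimension $2\ell$ over $\F_p$, so any alternating form of rank $2j$ will do. In the other two cases, set
\[ \omega_0(u,v)=\begin{cases}u_2v_3-u_3v_2&\text{if }m=3,\\ (u_2v_5-u_5v_2)-(u_3v_4-u_4v_3)&\text{if }m=5.\end{cases} \]
For $m=3$ this form has degree $5$, and there is no triple to check. For $m=5$ it has degree $7$, and the only triple is $(z_1,z_2,z_4)$. Since $[z_1,z_2]=z_3$, $[z_2,z_4]=0$ and $[z_4,z_1]=-z_5$, the left-hand side of \eqref{eq:cocycle} is
\[ \omega_0(z_3,z_4)-\omega_0(z_5,z_2)=-1+1=0. \]
In both cases, $\ftr\omega_0$ is thus a cocycle. It involves only the coordinates $u_2,\ldots,u_m$ and has rank $(m-1)\ell$. The integer $2j-(m-1)\ell$ is even and lies in $[0,\ell]$, so it is the rank of some alternating $\F_p$-bilinear form $\tau$ on $\F_q$. The cocycle $\ftr\omega_0(u,v)+\tau(u_x,v_x)$ has rank $2j$.
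\end{proof}

There is no thick finite generalized pentagon \cite{FH}, so the case $m=4$ has no polygon of its own. We will use the hexagon again, this time with its full unipotent group.

\begin{lemma}\label{lem:cocycle-u}
Let $\ell$ be even and $3\ell\leq2j\leq4\ell$. Then $\mathfrak u_5$ has a cocycle of rank $2j+\ell$ over $\F_p$ whose restrictions to $\F_qx$ and to $\F_qy$ are both non-degenerate.
\end{lemma}

\begin{proof}
The form
\[ \omega_0(u,v)=(u_x-u_y)v_4-u_4(v_x-v_y)+u_2v_3-u_3v_2 \]
has degree $5$, and the only triple to check is $(x,y,z_3)$. For this triple, the left-hand side of \eqref{eq:cocycle} is $\omega_0(z_2,z_3)-\omega_0(z_4,y)=1-1=0$. Choose alternating $\F_p$-bilinear forms $\sigma$ and $\tau$ on $\F_q$, of ranks $\ell$ and $2j-3\ell$ respectively, and set
\[ \omega(u,v)=\ftr\omega_0(u,v)+\sigma(u_x,v_x)-\sigma(u_y,v_y)+\tau(u_x,v_y)+\tau(u_y,v_x). \]
This is a cocycle, and it restricts to $\sigma$ on $\F_qx$ and to $-\sigma$ on $\F_qy$.

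Let us find the vectors $u$ in its radical. Testing against multiples of $z_2,z_3,z_4$ gives $u_2=u_3=0$ and $u_x=u_y$. Testing against multiples of $x+y$ then says that $u_x$ lies in the radical of $\tau$. Testing against multiples of $x$ determines $u_4$ from $u_x$. Multiples of $z_5$ give no condition, and $u_5$ is free. The radical therefore has dimension $(4\ell-2j)+\ell$ over $\F_p$. As $\mathfrak u_5$ has dimension $6\ell$, the rank is $2j+\ell$.
\end{proof}

\begin{theorem}\label{th:construction}
Let $p\geq7$ be a prime, and let $q=p^\ell$ and $n=p^j$ with $\ell,j\geq1$.
\begin{enumerate}
\item If $m\in\{2,3,5\}$ and $q^{m-1}\leq n^2\leq q^m$, then there is a uniform mixture $\Phi$ of $q$ unitaries on $\C^n$ such that $s_2(\Phi)\leq\gamma_m/\sqrt q$.
\item If $\ell$ is even and $q^3\leq n^2\leq q^4$, then there is a unital quantum channel $\Phi$ on $\M_n(\C)$, of Kraus rank at most $q$, such that $s_2(\Phi)\leq\sqrt{3/q}$.
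\end{enumerate}
\end{theorem}

\begin{proof}
(1) The group $G=\exp\mathfrak g_m$ is the kernel of the homomorphism $u\mapsto u_x-u_y$ from $\mathcal U_m$ to $\F_q$. This homomorphism is bijective on $A$ and on $B$. So $G$ is a set of representatives both for $\mathcal U_m/A$ and for $\mathcal U_m/B$. For $g,h\in G$, the cosets $gA$ and $hB$ intersect if and only if $g^{-1}h$ belongs to
\[ AB\cap G=\{g_a:a\in\F_q\},\qquad\text{where }g_a=\exp(ax)\exp(ay). \]
The biadjacency matrix of $\Gamma_m$ is thus the image of $\sum_ag_a$ in the right regular representation of $G$. The constant functions account for its top singular value $q$. By Theorem \ref{th:polygon}, $\sum_ag_a$ therefore has norm at most $\gamma_m\sqrt q$ in every non-trivial irreducible representation of $G$.

By Lemma \ref{lem:cocycle-g} and Theorem \ref{th:orbit}, $G$ has an irreducible projective representation $\rho$ of dimension $n$. Set
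\[ \Phi(X)=\frac1q\sum_{a\in\F_q}\rho(g_a)X\rho(g_a)^*. \]
Conjugation by $\rho$ is an ordinary unitary representation of $G$ on traceless matrices. It has no non-zero invariant vector, by Schur's lemma. Hence $s_2(\Phi)\leq\gamma_m/\sqrt q$.

(2) In any unitary representation of $\mathcal U=\mathcal U_5$, let $E_A,E_B,E_{\mathcal U}$ be the orthogonal projections onto the vectors invariant under $A,B,\mathcal U$. Then
\begin{equation}\label{eq:angle} \|E_BE_A-E_{\mathcal U}\|_\infty\leq\sqrt{3/q}. \end{equation}
Indeed, it suffices to check this in the right regular representation. There, the normalized indicator functions of cosets are orthonormal bases of the ranges of $E_A$ and $E_B$. In these bases $E_BE_A$ is $1/q$ times the biadjacency matrix of $\Gamma_5$, so Theorem \ref{th:polygon} applies.

Lemma \ref{lem:cocycle-u} and Theorem \ref{th:orbit} give an irreducible projective representation $\rho$ of $\mathcal U$ on a space $\mathcal H$ of dimension $n\sqrt q$. The cocycle is non-degenerate on $\F_qx$, so $\rho(A)$ spans an algebra isomorphic to $\M_{\sqrt q}(\C)$. Hence there is a unitary $S_A:\C^n\otimes\C^{\sqrt q}\to\mathcal H$ such that
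\[ J_A:X\in\M_n(\C)\mapsto q^{-1/4}S_A(X\otimes I)S_A^* \]
is a Hilbert--Schmidt isometry onto the commutant of $\rho(A)$. Define $S_B$ and $J_B$ in the same way, and set $S=S_B^*S_A$ and
\[ \Phi(X)=J_B^*J_A(X)=\Tr_{\C^{\sqrt q}}\left(S\left(X\otimes\frac I{\sqrt q}\right)S^*\right). \]
This is a unital channel, whose Kraus operators are the $q$ blocks of the unitary $S$ multiplied by $q^{-1/4}$. Apply \eqref{eq:angle} to conjugation by $\rho$. If $X$ is traceless, then so is $J_A(X)$, and $E_{\mathcal U}J_A(X)=0$ by Schur's lemma. Therefore $\|\Phi(X)\|_2=\|E_BE_AJ_A(X)\|_2\leq\sqrt{3/q}\,\|X\|_2$.
\end{proof}

\subsection{Implication concerning channels in arbitrary dimension} \hfill\vspace{0.1cm}

To reach dimensions that are not prime powers, we compress a channel to a slightly smaller space. We then restore unitality and trace preservation with a few extra Kraus operators.

\begin{lemma}\label{lem:dimension}
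Let $\Phi$ be a unital quantum channel on $\M_N(\C)$, of Kraus rank at most $d$, with $s_2(\Phi)\leq s$. Let $2\leq n\leq N$, and suppose that
\[ \eta:=8\left(1-\frac nN\right)+\left(s+\frac1N\right)\log(4N)<1. \]
Then $s_*(n,d+9d')\leq s+s^2+4\eta\,s_*(n,d')$ for every $d'\geq1$.
\end{lemma}

\begin{proof}
We may assume that $\varepsilon:=1-n/N>0$. The $N$ positive matrices $\Phi(\ketbra ii)\oplus\Phi^*(\ketbra ii)$ sum to $I$, and each has norm at most $R=s+1/N$. Sum a uniformly random subset of $N-n$ of them. By the matrix Chernoff bound for sampling without replacement \cite[Theorem 2.2]{Tropp}, the norm of this sum exceeds $\eta$ with probability at most $2N(e\varepsilon/\eta)^{\eta/R}\leq1/2$. So there is a projection $P$ of rank $N-n$ such that $\Phi(P)\leq\eta I$ and $\Phi^*(P)\leq\eta I$.

Identify $\C^n$ with the range of $Q=I-P$, and let $\Psi(X)=Q\Phi(X)Q$ for $X\in\M_n(\C)$. Define matrices on $\C^n$ by
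\begin{align*}
D&=I-(1-\eta)\Psi(I)=\eta I+(1-\eta)Q\Phi(P)Q,\\
D'&=I-(1-\eta)\Psi^*(I)=\eta I+(1-\eta)Q\Phi^*(P)Q.
\end{align*}
Their spectra lie in $[\eta,2\eta]$, and they have the same trace, which we write as $n\delta$. Since $\|\Phi(P)-\varepsilon I\|_2\leq s\sqrt{\varepsilon N}$, and likewise for $\Phi^*$, every traceless $X\in\M_n(\C)$ satisfies
\begin{equation}\label{eq:D} |\Tr(DX)|,\ |\Tr(D'X)|\leq s\sqrt{\varepsilon N}\,\|X\|_2. \end{equation}

We claim that there is a trace-preserving completely positive map $T$, of Kraus rank at most $3$, with $T(I)=D/\delta$. The eigenvalues $\lambda_1,\ldots,\lambda_n$ of $D/\delta$ lie in $[1/2,2]$ and sum to $n$. Cut $[0,n]$ into consecutive intervals of lengths $\lambda_1,\ldots,\lambda_n$, and let $t_{ij}$ be the length of the intersection of the $i$-th interval with $[j-1,j]$. The matrix $(t_{ij})$ has row sums $\lambda_i$, column sums $1$, and at most three non-zero entries in each row and column. By K\H{o}nig's edge colouring theorem, its support is a disjoint union of three matchings. To each matching $\mathcal E$ attach the Kraus operator $\sum_{(i,j)\in\mathcal E}\sqrt{t_{ij}}\,\ketbra ij$, written in an eigenbasis of $D$. This defines $T$. Construct $T'$ from $D'$ in the same way. By \eqref{eq:cp-norm}, both maps have norm at most $\sqrt2$.

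Let $\Lambda$ be a channel attaining $s_*(n,d')$, and set
\[ \Phi'=(1-\eta)\Psi+\delta\,T\Lambda T'^*. \]
The second term sends $I$ to $D$, and its adjoint sends $I$ to $D'$. So $\Phi'$ is a unital channel of Kraus rank at most $d+9d'$. We have $\delta\,T\Pi T'^*(X)=\Tr(D'X)D/(n\delta)$. Writing $\Lambda=(\Lambda-\Pi)+\Pi$ and using \eqref{eq:D}, we get, for traceless $X,Y$ of unit Hilbert--Schmidt norm,
\[ \big|\Tr\big(Y\Phi'(X)\big)\big|\leq s+2\delta\,s_*(n,d')+\frac{s^2\varepsilon N}{n\delta}\leq s+4\eta\,s_*(n,d')+s^2. \]
The last step uses $8\varepsilon\leq\eta\leq\delta\leq2\eta$ and $N\leq8n/7$.
\end{proof}

The next statement completes the proof of Theorem \ref{th:main}.

\begin{corollary}\label{cor:upper}
Let $2/5\leq\alpha<2$ and $m=\lceil2/\alpha\rceil$. Set $\gamma=\gamma_m$ if $m\neq4$, and $\gamma=\sqrt3$ if $m=4$. Then $c(\alpha)\leq\gamma$, and for $m\neq4$ this is achieved by uniform mixtures of unitaries. If $\alpha$ is rational, there are integers $d_n\sim n^\alpha$ such that $\limsup_{n\to\infty}\sqrt{d_n}\,s_*(n,d_n)\leq\gamma$.
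\end{corollary}

\begin{proof}
Take $p=7$, let $\ell\to\infty$ through even values, and set $j=\lfloor\ell/\alpha\rfloor$. Then $(m-1)\ell\leq2j\leq m\ell$ and $\ell/j\to\alpha$. So Theorem \ref{th:construction} gives the first assertion.

If $\alpha$ is rational, fix $\ell$ and $j$ with $\alpha=\ell/j$ and $\ell$ even. Given a large $n$, let $p$ be the least prime with $N:=p^j\geq n$. By the prime number theorem, $N\sim n$ and $q=p^\ell\sim n^\alpha$. Apply Lemma \ref{lem:dimension} to the channel on $\M_N(\C)$ given by Theorem \ref{th:construction}, with $s=\gamma/\sqrt q$. Then $\eta\to0$ and $\eta\geq1/\sqrt q$. Choose $d'=\lceil\eta q\rceil$. Since $d'\geq\sqrt q$, the bound \eqref{eq:sampling} gives $s_*(n,d')\leq3/\sqrt{d'}$ for large $n$. Hence $d_n:=q+9d'\sim n^\alpha$ and
\[ s_*(n,d_n)\leq\frac1{\sqrt q}\left(\gamma+\frac{\gamma^2}{\sqrt q}+12\sqrt\eta\right)=\frac{\gamma+o(1)}{\sqrt{d_n}}.\qedhere \]
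\end{proof}

\section{Summary and perspectives}

Sampling from a $2$-design gives optimal quantum expanders when $(\log n)^{4+\epsilon}\leq d\leq n^{o(1)}$. At every exponent $\alpha\in[2/5,2)$, algebraic channels do strictly better along suitable sequences of pairs $(n,d)$. On three of the four steps that make up this interval, they are asymptotically optimal among all unital channels. We have left three questions open.

The first is the value of $c(\alpha)$ for $1/2\leq\alpha<2/3$. Suppose that it equals the golden ratio $\gamma_4$. By Proposition \ref{prop:rigid}, an optimal channel would then have a proportion $(5-\sqrt5)/10+o(1)$ of its singular values close to $\gamma_4/\sqrt d$, and almost all the others close to $1/(\gamma_4\sqrt d)$. Irrational multiplicities of this kind are what rules out generalized pentagons in the theorem of Feit and Higman \cite{FH}. Their argument needs exact equalities, so it does not exclude such a limit.

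The second is whether $c(\alpha)<2$ for some $\alpha<2/5$. We only know that $2-O(\alpha^2)\leq c(\alpha)\leq2$. Our construction cannot be continued, because no generalized polygon of order $(q,q)$ with $q\geq2$ has more than six sides.

The third concerns tensor product expanders with $k\geq2$. Corollary \ref{cor:tpe} leaves room for constants below $2$ at every polynomial Kraus rank, but our constructions only treat $k=1$. We do not know whether, for some $k\geq2$ and some $d=o(n^{2k})$, a $k$-copy tensor product expander can beat \eqref{eq:sampling} by a constant factor.

\end{document}
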